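\documentclass[aps,prd,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\begin{document}
\title{An Elementary Derivation of the Singular Asymptotics of SPADE and Direct Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Kariya's asymptotics for Bayesian discrimination between one and two incoherent point sources with a Gaussian point-spread function. Suppose that the prior density of brightness and separation is bounded below near the origin, is bounded above near the set where the two hypotheses coincide, and has bounded support or a bounded brightness marginal. For $n$ photons from a single source, the Bayes free energy is then $\frac12\log n-\log\log n+O_p(1)$ for direct imaging and for binary spatial-mode demultiplexing (SPADE) at a fixed nonzero offset, and $\frac12\log n+O(1)$ for aligned SPADE. The optimal prior-averaged type-II errors have the corresponding orders. The proof traps the Bayes factor between two deterministic integrals, using the Cauchy--Schwarz inequality on one side and a binomial tail bound on the other. It needs neither the free-energy theorem of singular learning theory nor any uniform approximation of the likelihood. For smooth priors, integration by parts gives the local pole data $(\lambda,m)=(1/2,2)$ and $(1/2,1)$, respectively. The same argument covers power-law boundary weights.
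\end{abstract}

\maketitle

\section{Introduction}

A faint companion close to a bright star changes the image of the star very little. How many photons are needed to detect it depends on the measurement. For a specified companion, spatial-mode demultiplexing (SPADE) has a much better error exponent than direct imaging~\cite{Tsang2016,Lu2018,HuangLupo2021}, although its performance is sensitive to imperfect alignment~\cite{Almeida2021,Schlichtholz2024}.

When the relative brightness $\epsilon$ and the separation $s$ are unknown, the problem becomes a test of homogeneity in a mixture. The companion is invisible along both axes $\epsilon=0$ and $s=0$, and regular likelihood theory fails~\cite{Hartigan1985}. Kariya~\cite{Kariya2026} studied this problem with a fixed prior on $(\epsilon,s)$. The main result of that work is that, for smooth positive priors, direct imaging and aligned SPADE both have real log canonical threshold $\lambda=1/2$, with multiplicities $m=2$ and $m=1$. Their Bayes free energies consequently differ by $\log\log n$, as do their logarithmic type-II errors. A fixed sorter offset returns binary SPADE to $m=2$.

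The derivation in Ref.~\cite{Kariya2026} finds the poles of a zeta function and passes to the random free energy through Watanabe's theorem~\cite{Watanabe2009}. That passage contains most of the difficulty. The theorem rests on analyticity assumptions, on the asymptotics of a state density, and on the convergence of an empirical process indexed by the parameters. Bhattacharya, Pati, and Plummer~\cite{BPP2020} gave a probabilistic treatment of models in normal-crossing form, which still requires a bound on the supremum of that process. For the normal mixture, Kariya and Watanabe~\cite{KariyaWatanabe2022} expanded the likelihood directly under priors that shrink with $n$. More recently, Kariya~\cite[Theorem~6]{Kariya2026b} obtained the direct-imaging expansion without analyticity, as part of a much finer analysis of the posterior. That result assumes a $C^4$ prior on a window $|s|\le B$, with $B$ less than half the width of the point-spread function.

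In this paper we avoid approximating the likelihood at all. We bound two expectations of the Bayes factor, and by Fubini's theorem each of them reduces to a calculation at one parameter value. The idea of pairing a test with a lower bound on the evidence comes from the theory of posterior consistency and contraction~\cite{Schwartz1965,GGV2000}. There the test discards the parameters far from the truth. Here we integrate its error over the entire prior, and the result matches the lower bound up to a constant factor. This is accurate enough to resolve the $\log\log n$ term.

\medskip
\noindent\textbf{Contributions and scope.}
First, we prove the free-energy and type-II expansions of Ref.~\cite{Kariya2026} from the two inequalities of Lemma~\ref{lem:bounds} and one double integral. The prior needs only the size conditions (P1)--(P3) below. It need not be smooth or have small support.

Second, one argument treats direct imaging and misaligned binary SPADE together, including the blind branch of the latter. It also covers the boundary-weighted priors of Appendix~E of Ref.~\cite{Kariya2026}.

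Third, for smooth priors we recover the pole data of the local zeta functions. They are not used in proving the expansions. Throughout, the point-spread function is Gaussian and the primary source is held at the origin. We do not revisit the numerical studies or the centroid-preserving expansions of Ref.~\cite{Kariya2026}.

\section{Problem setup and prior class}

We measure lengths in units of the width $\sigma$ of the point-spread function. Let $Q_s$ be the law of the outcome for one photon emitted at position $s$. The one-source hypothesis $H_0$ has law $P_0=Q_0$, and the two-source hypothesis $H_1$ has law
\begin{equation}
P_w=(1-\epsilon)P_0+\epsilon Q_s,\quad w=(\epsilon,s)\in[0,1]\times\mathbb R .
\end{equation}
The three measurements are direct imaging (DI), aligned SPADE, and binary SPADE (bSPADE) with a fixed offset $\theta\ne0$:
\begin{equation}
Q_s=\begin{cases}
\mathcal N(s,1), & \text{DI},\\
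\mathrm{Poisson}(s^2/4), & \text{SPADE},\\
\mathrm{Bernoulli}(g(s)), & \text{bSPADE},
\end{cases}
\end{equation}
where $g(s):=e^{-(s-\theta)^2/4}$.

The separations at which $Q_s=P_0$ are $s=0$ and, for bSPADE, also $s=2\theta$. Let $d(s)$ be the distance from $s$ to this set of one or two points. The Kullback--Leibler function $K(w):=D(P_0\|P_w)$ vanishes exactly on
\[
W_0=\{\epsilon=0\}\cup\{d(s)=0\}.
\]

We write $c,C$ for positive constants that may change from line to line, and $f_1\asymp f_2$ for $cf_2\le f_1\le Cf_2$. The prior $\Pi$ is a probability measure with density $\phi$. We assume that there are $a,b>0$ and $0<\delta\le1$, with $\delta<|\theta|$ for bSPADE, such that
\begin{itemize}
\item[(P1)] $\phi\ge c\,\epsilon^{a-1}s^{b-1}$ on $(0,\delta)^2$;
\item[(P2)] $\phi\le C\epsilon^{a-1}d(s)^{b-1}$ where $0<d(s)\le\delta$;
\item[(P3)] $\Pi\{\epsilon\le t,\ d(s)>\delta\}\le Ct^a$ for all $t>0$.
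\end{itemize}
The main case is $a=b=1$. It includes every density that is bounded below near the origin, is bounded above near $W_0$, and has bounded support or a bounded $\epsilon$-marginal. In particular it includes the smooth positive priors on bounded windows. General $a,b$ give the boundary-weighted priors.

Conditions (P2) and (P3) make precise the regularity along $W_0$ that is assumed in Appendix~E of Ref.~\cite{Kariya2026}. Some condition of this kind is necessary. For example, a prior component proportional to $|s|^{-1/2}$ on $[\frac14,\frac12]\times[-1,1]$ leaves the shape of the prior near the origin unchanged, but it raises the aligned-SPADE Bayes factor to order at least $n^{-1/4}$, by Eq.~\eqref{eq:KSPADE} below.

\section{Testing quantities and finite-\texorpdfstring{$n$}{n} bounds on the Bayes factor}

Let $Y_1,\dots,Y_n$ be independent outcomes. We write $\Prob_0,\E_0$ and $\Prob_w,\E_w$ for probability and expectation when their common law is $P_0$ or $P_w$. With $R_w$ the ratio of the density of $P_w$ to that of $P_0$, the likelihood ratio, Bayes factor, and free energy are
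\[
L_w:=\prod_{i=1}^nR_w(Y_i),\quad
\Lambda_n:=\int L_w\,d\Pi,\quad
F_n:=-\log\Lambda_n .
\]
A test is a rejection probability $T(Y_1,\dots,Y_n)\in[0,1]$. For $0<\alpha<1$, the optimal prior-averaged type-II error is
\begin{equation}
\bar\beta_n(\alpha):=\inf_{\E_0T\le\alpha}\int\E_w[1-T]\,d\Pi .
\end{equation}
We compare these quantities with the deterministic integrals
\begin{equation}
Z_t[f]:=\int e^{-tf(w)}\,d\Pi(w).
\end{equation}

Fix a set $E$ of single-photon outcomes, and define
\begin{align}
\Delta(w)&:=P_w(E)-P_0(E),\\
J(w)&:=\E_0\frac{(R_w-1)^2}{R_w}.
\end{align}
Let $N$ be the number of outcomes that fall in $E$, and let
\[
G_M:=\{|N-nP_0(E)|\le M\sqrt n\}.
\]
Chebyshev's inequality gives $\Prob_0(G_M^{\mathsf c})\le1/(4M^2)$.

\begin{lemma}\label{lem:bounds}
Suppose that, for $\Pi$-almost every $w$, the laws $P_w$ and $P_0$ have the same null sets and $J(w)<\infty$. Then for all $n\ge1$ and $M>0$,
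\begin{align}
\E_0[1/\Lambda_n]&\le 1/Z_n[J],\label{eq:lower}\\
\E_0[\Lambda_n\mathbf 1_{G_M}]&\le e^{2M^2}Z_n[\Delta^2].\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Since $\E_0R_w=1$, we have $\E_0[1/R_w]=1+J$. Hence $\E_0[1/L_w]=(1+J)^n\le e^{nJ}$. The Cauchy--Schwarz inequality in $w$ gives
\[
\frac{Z_n[J]^2}{\Lambda_n}\le\int\frac{e^{-2nJ}}{L_w}\,d\Pi .
\]
The right side has expectation at most $Z_n[J]$, which proves Eq.~\eqref{eq:lower}.

The left side of Eq.~\eqref{eq:upper} equals $\int\Prob_w(G_M)\,d\Pi$. Under $\Prob_w$ the count $N$ is binomial. Hoeffding's inequality~\cite{Hoeffding1963} states that a binomial count with $n$ trials exceeds its mean by at least $x\sqrt n$ with probability at most $e^{-2x^2}$, for $x\ge0$, and likewise for the lower tail. Put $x=\max(\sqrt n|\Delta|-M,0)$. If $x>0$, the event $G_M$ forces a deviation of at least $x\sqrt n$, in a direction fixed by the sign of $\Delta$. Thus in all cases
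\[
\Prob_w(G_M)\le e^{-2x^2}\le e^{2M^2-n\Delta^2},
\]
because $n\Delta^2\le(x+M)^2\le2x^2+2M^2$. Now integrate over $w$.
\end{proof}

Both testing quantities are controlled by this lemma. For $u>0$, Markov's inequality gives
\begin{align}
\Prob_0\{\Lambda_n\le Z_n[J]/u\}&\le\frac1u,\label{eq:tail1}\\
\Prob_0\{\Lambda_n\ge uZ_n[\Delta^2]\}&\le\frac1{4M^2}+\frac{e^{2M^2}}u.\label{eq:tail2}
\end{align}
The right sides do not depend on $n$. They become arbitrarily small on choosing first $M$ and then $u$ large.

Next, the type-II error of a test $T$ is $\E_0[(1-T)\Lambda_n]$. If $T$ has level $\alpha$, the Cauchy--Schwarz inequality gives
\[
(1-\alpha)^2\le\E_0[(1-T)\Lambda_n]\;\E_0[1/\Lambda_n].
\]
On the other hand, the test that accepts $H_0$ exactly on $G_M$ has level $\alpha$ when $M^2=1/(4\alpha)$. Therefore
\begin{equation}
(1-\alpha)^2Z_n[J]\le\bar\beta_n(\alpha)\le e^{1/(2\alpha)}Z_n[\Delta^2].
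\label{eq:beta}
\end{equation}

It remains to find the order of the deterministic integrals. For $k\in\{1,2\}$ put
\begin{equation}
\lambda:=\min\Bigl(\frac ak,\frac b2\Bigr),\qquad
m:=\begin{cases}2,&a/k=b/2,\\1,&a/k\ne b/2,\end{cases}
\label{eq:lm}
\end{equation}
and $v_t:=t^{-\lambda}(\log t)^{m-1}$. The following estimate is proved in Appendix~\ref{app:laplace}.

\begin{lemma}\label{lem:laplace}
Assume \textup{(P1)--(P3)}, and let $f$ be measurable with
\begin{equation}
\begin{aligned}
f&\ge c\,\epsilon^k\min(d(s),\delta)^2&&\text{everywhere},\\
f&\le C\epsilon^ks^2&&\text{on }[0,\delta]^2 .
\end{aligned}
\label{eq:order}
\end{equation}
Then $Z_t[f]\asymp v_t$ for $t\ge2$.
\end{lemma}

\section{Main results}

Let $\zeta(z):=\int K^z\,d\Pi$, and let $\zeta_U$ be the same integral restricted to a set $U$.

\begin{theorem}
Assume \textup{(P1)--(P3)}. Define $(\lambda,m)$ by Eq.~\eqref{eq:lm}, with $k=1$ for aligned SPADE and $k=2$ for DI and bSPADE.

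\textup{(i)} Under $H_0$,
\[
F_n=\lambda\log n-(m-1)\log\log n+O_p(1).
\]
For aligned SPADE the remainder is deterministic and bounded.

\textup{(ii)} For every fixed $0<\alpha<1$,
\[
-\log\bar\beta_n(\alpha)=\lambda\log n-(m-1)\log\log n+O(1).
\]

\textup{(iii)} The integral $\zeta(z)$ is finite for $-\lambda<z<0$, and $\zeta(z)\asymp(z+\lambda)^{-m}$ as $z\downarrow-\lambda$. Suppose further that $\phi=\epsilon^{a-1}|s|^{b-1}\widetilde\phi$ with $\widetilde\phi$ smooth on a rectangle $U=[0,A]\times[0,B]$ or $[0,A]\times[-B,B]$, where $0<A\le1$, $B>0$, and $B<|\theta|$ for bSPADE. Then $\zeta_U$ continues meromorphically to an open right half-plane containing $-\lambda$. Its rightmost pole is $-\lambda$, of order $m$.
\end{theorem}

For $a=b=1$ this gives
\begin{align}
(\lambda,m)_{\mathrm{DI}}=(\lambda,m)_{\mathrm{bSPADE}}&=(1/2,2),\\
(\lambda,m)_{\mathrm{SPADE}}&=(1/2,1),
\end{align}
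and we recover Eqs.~(32)--(35) and (44) of Ref.~\cite{Kariya2026}. General $a,b$ give the pole data in its Appendix~E. We prove parts (i) and (ii) here, and part (iii) in Appendix~\ref{app:zeta}.

\subsection{Aligned case}

\paragraph*{Direct imaging.}
We count the photons in the right half of the image plane, $E=(0,\infty)$. With $\Phi$ the standard normal distribution function,
\begin{equation}
|\Delta|=\epsilon\,\bigl|\Phi(s)-\tfrac12\bigr|\ge c\,\epsilon\min(|s|,\delta).
\label{eq:DeltaDI}
\end{equation}
To bound $J$, write $R_w=1+\epsilon(r-1)$ with $r=e^{sY-s^2/2}$. Since $R_w$ lies between $1$ and $r$, we have $1/R_w\le1+1/r$. The Gaussian moments $\E_0r=1$ and $\E_0r^2=\E_0r^{-1}=e^{s^2}$ then give
\begin{equation}
J\le\epsilon^2\,\E_0\bigl[(r-1)^2(1+1/r)\bigr]=2\epsilon^2(e^{s^2}-1).
\label{eq:JDI}
\end{equation}
The two functions are ordered by
\begin{equation}
2\Delta^2\le K\le J.
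\label{eq:chain}
\end{equation}
The first inequality is Pinsker's~\cite[Lemma~2.5]{Tsybakov2009}, and the second is $\log x\le x-1$ applied to $x=1/R_w$.

Thus $\Delta^2$, $K$, and $J$ all satisfy Eq.~\eqref{eq:order} with $k=2$, and Lemma~\ref{lem:laplace} gives
\[
Z_n[J]\asymp Z_n[\Delta^2]\asymp v_n .
\]
Equations~\eqref{eq:tail1} and \eqref{eq:tail2} now say that $\log(\Lambda_n/v_n)=O_p(1)$, which is part (i). Equation~\eqref{eq:beta} says that $\bar\beta_n(\alpha)\asymp v_n$, which is part (ii).

\paragraph*{SPADE.}
Under $H_0$ all outcomes are $0$. On that sample $L_w=e^{-nK}$, where $K=-\log(1-\epsilon+\epsilon e^{-s^2/4})$. From $\log x\le x-1$ and the concavity of the logarithm,
\begin{equation}
\epsilon(1-e^{-s^2/4})\le K\le\epsilon s^2/4 .
\label{eq:KSPADE}
\end{equation}
So $K$ satisfies Eq.~\eqref{eq:order} with $k=1$, and almost surely $\Lambda_n=Z_n[K]\asymp v_n$. The best level-$\alpha$ test rejects with probability $\alpha$ on the all-zero sample and with probability one elsewhere. Hence $\bar\beta_n(\alpha)=(1-\alpha)Z_n[K]\asymp v_n$. This proves parts (i) and (ii).

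\subsection{Misaligned case}

For bSPADE we count the photons in the lowest mode, $E=\{1\}$, so that $\Delta=\epsilon\,[g(s)-g(0)]$. The function $g(s)-g(0)$ vanishes only at $0$ and $2\theta$. Both zeros are simple, and the limit at infinity is nonzero. Consequently
\begin{equation}
|\Delta|\ge c\,\epsilon\min(d(s),\delta).
\end{equation}
With $p:=(1-\epsilon)g(0)+\epsilon g(s)$ we have $J=\Delta^2/[p(1-p)]$, and $0<p<1$ except at the single point $w=(1,\theta)$. For $|s|\le B<|\theta|$ the value $p$ stays in a compact subset of $(0,1)$, so
\begin{equation}
J\le C\epsilon^2s^2\qquad(|s|\le B).
\label{eq:Jmis}
\end{equation}
By Eq.~\eqref{eq:chain}, the functions $\Delta^2$, $K$, and $J$ again satisfy Eq.~\eqref{eq:order} with $k=2$. Parts (i) and (ii) follow exactly as for direct imaging.

\section{Conclusion}

For the Gaussian model and priors satisfying (P1)--(P3), the singular asymptotics follow from a single photon count and a single inverse moment. The term $\log\log n$ appears when the two exponents $a/k$ and $b/2$ coincide, so that the integral in Eq.~\eqref{eq:model} becomes $\int_{1/t}^1dy/y$. For a flat prior this happens for direct imaging and misaligned binary SPADE, and it does not happen for aligned SPADE.

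The proof also has an operational consequence. In direct imaging, a split detector that records only the side on which each photon lands attains the optimal prior-averaged type-II error up to a constant factor.

The method does not identify that constant or the limiting law of the $O_p(1)$ remainder. It also relies on finding a count whose squared shift $\Delta^2$ is comparable to $J$. Where such a count exists for other receivers, for instance in the presence of crosstalk, Lemma~\ref{lem:bounds} again reduces the problem to a deterministic integral.

\appendix

\section{The Laplace integral}\label{app:laplace}

We prove Lemma~\ref{lem:laplace}. Consider first
\[
I(t):=\int_0^1\!\!\int_0^1e^{-t\epsilon^ks^2}\epsilon^{a-1}s^{b-1}\,d\epsilon\,ds .
\]
The order of such monomial integrals is well known~\cite{Watanabe2009,BPP2020}, and in two variables the calculation is short. Let $\lambda':=\max(a/k,b/2)$. Take $\epsilon^k$ and $s^2$ as new variables, and name them $x$ and $y$ in such a way that
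\[
I(t)=\frac1{2k}\int_0^1\!\!\int_0^1e^{-txy}x^{\lambda-1}y^{\lambda'-1}\,dx\,dy .
\]
The integral over $x$ is $(ty)^{-\lambda}\int_0^{ty}e^{-u}u^{\lambda-1}du$, which is of order $\min(1,(ty)^{-\lambda})$. Splitting at $y=1/t$ gives, for $t\ge2$,
\begin{equation}
I(t)\asymp t^{-\lambda'}+t^{-\lambda}\int_{1/t}^1y^{\lambda'-\lambda-1}\,dy\asymp v_t .
\label{eq:model}
\end{equation}
Rescaling the sides of the square, or multiplying $t$ by a constant, does not change this order.

Restricting $Z_t[f]$ to $[0,\delta]^2$ and using (P1) now gives $Z_t[f]\ge cv_t$. For the upper bound, the region $d(s)\le\delta$ consists of at most four rectangles, each with coordinates $(\epsilon,d(s))\in[0,1]\times[0,\delta]$. By (P2), each contributes at most $Cv_t$. On the remaining region $f\ge c\epsilon^k$, so by (P3) its contribution is at most
\[
\int_0^\infty e^{-u}\,\Pi\{ct\epsilon^k\le u,\ d(s)>\delta\}\,du\le Ct^{-a/k}\le Cv_t .
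\]
This proves the lemma.

\section{Zeta integrals}\label{app:zeta}

We prove part (iii) of the theorem. Section~IV shows that $K$ satisfies Eq.~\eqref{eq:order} for all three measurements, so $Z_t[K]\asymp v_t$. For $z<0$, Tonelli's theorem gives
\[
\Gamma(-z)\,\zeta(z)=\int_0^\infty t^{-z-1}Z_t[K]\,dt .
\]
The range $t\le2$ contributes a finite amount, which stays bounded as $z\downarrow-\lambda$. The rest is comparable to $\int_2^\infty t^{-(z+\lambda)-1}(\log t)^{m-1}dt$. This is finite for $z>-\lambda$ and is of order $(z+\lambda)^{-m}$ as $z\downarrow-\lambda$, which proves the first assertion.

Now let $U$ be a rectangle as in the theorem. Equations~\eqref{eq:DeltaDI}--\eqref{eq:Jmis} show that $K\asymp\epsilon^ks^2$ on $U$. Since $\widetilde\phi$ is bounded above, and is bounded below near the origin by (P1), integrating the monomials gives
\begin{equation}
\zeta_U(z)\asymp\frac1{(kz+a)(2z+b)},\qquad-\lambda<z<0 .
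\label{eq:real}
\end{equation}

For the continuation we first note that $K$ is smooth on $U$. For the two SPADE measurements this is clear from the explicit outcome probabilities. For DI, the functions $R_w$ and $1/R_w$ and each parameter derivative of $R_w$ are bounded on $U$ by $Ce^{C|Y|}$. The derivatives of $\log R_w$ then obey bounds of the same form, so $K=-\E_0\log R_w$ may be differentiated under the expectation any number of times. Such envelopes are also used in Appendix~B of Ref.~\cite{Kariya2026b}. Because $K\asymp\epsilon^ks^2$, Taylor's formula with integral remainder, applied in $\epsilon$ and then in $s$, gives $K=\epsilon^ks^2h$ with $h$ smooth and strictly positive on $U$.

On $[0,A]\times[0,B]$ the zeta integral is therefore
\[
\int_0^A\!\!\int_0^B\epsilon^{kz+a-1}s^{2z+b-1}\,h^z\widetilde\phi\;ds\,d\epsilon ,
\]
where $h^z\widetilde\phi$ is smooth in $(\epsilon,s)$ and entire in $z$. The half $s<0$, if present, has the same form. We use the classical continuation by parts~\cite{GelfandShilov1964}: for smooth $\Psi$ and $\operatorname{Re}u>0$,
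\[
u\int_0^Ax^{u-1}\Psi(x)\,dx=A^u\Psi(A)-\int_0^Ax^u\Psi'(x)\,dx ,
\]
and the right side is holomorphic for $\operatorname{Re}u>-1$. Applying this once in each variable shows that $(kz+a)(2z+b)\,\zeta_U(z)$ extends holomorphically to
\[
\operatorname{Re}z>-\min\Bigl(\frac{a+1}k,\frac{b+1}2\Bigr).
\]
This half-plane contains $-\lambda$. The only possible poles of $\zeta_U$ in it are $-a/k$ and $-b/2$, so none lies to the right of $-\lambda$. By Eq.~\eqref{eq:real}, the point $-\lambda$ is a pole of order exactly $m$. This completes the proof of the theorem.

\begin{thebibliography}{99}

\bibitem{Tsang2016}
M.~Tsang, R.~Nair, and X.-M.~Lu,
Phys. Rev. X \textbf{6}, 031033 (2016).

\bibitem{Lu2018}
X.-M.~Lu, H.~Krovi, R.~Nair, S.~Guha, and J.~H.~Shapiro,
npj Quantum Inf. \textbf{4}, 64 (2018).

\bibitem{HuangLupo2021}
Z.~Huang and C.~Lupo,
Phys. Rev. Lett. \textbf{127}, 130502 (2021).

\bibitem{Almeida2021}
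J.~O.~de Almeida, J.~Ko{\l}ody\'nski, C.~Hirche, M.~Lewenstein, and M.~Skotiniotis,
Phys. Rev. A \textbf{103}, 022406 (2021).

\bibitem{Schlichtholz2024}
K.~Schlichtholz, T.~Linowski, M.~Walschaers, N.~Treps, \L{}.~Rudnicki, and G.~Sorelli,
Optica Quantum \textbf{2}, 29--34 (2024).

\bibitem{Hartigan1985}
J.~A.~Hartigan,
in \textit{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer},
Vol.~2, pp.~807--810 (1985).

\bibitem{Kariya2026}
N.~Kariya,
\textit{Singular Asymptotics of SPADE in Quantum Source Discrimination},
arXiv:2605.14432 (2026).

\bibitem{Watanabe2009}
S.~Watanabe,
\textit{Algebraic Geometry and Statistical Learning Theory}
(Cambridge University Press, Cambridge, England, 2009).

\bibitem{BPP2020}
A.~Bhattacharya, D.~Pati, and S.~Plummer,
\textit{Evidence bounds in singular models: probabilistic and variational perspectives},
arXiv:2008.04537 (2020).

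\bibitem{KariyaWatanabe2022}
N.~Kariya and S.~Watanabe,
Commun. Stat. Theory Methods \textbf{51}, 5873--5888 (2022); arXiv:1812.03510.

\bibitem{Kariya2026b}
N.~Kariya,
\textit{Resolving Structure in Singular Bayesian Learning: Sample Insertion, Thermodynamic Geometry, and Higher-Order Response},
arXiv:2612.41807.

\bibitem{Schwartz1965}
L.~Schwartz,
Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{4}, 10--26 (1965).

\bibitem{GGV2000}
S.~Ghosal, J.~K.~Ghosh, and A.~W.~van der Vaart,
Ann. Statist. \textbf{28}, 500--531 (2000).

\bibitem{Hoeffding1963}
W.~Hoeffding,
J. Am. Stat. Assoc. \textbf{58}, 13--30 (1963).

\bibitem{Tsybakov2009}
A.~B.~Tsybakov,
\textit{Introduction to Nonparametric Estimation}
(Springer, New York, 2009).

\bibitem{GelfandShilov1964}
I.~M.~Gel'fand and G.~E.~Shilov,
\textit{Generalized Functions}, Vol.~1
(Academic Press, New York, 1964).

\end{thebibliography}
\end{document}
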